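# Limits on Learning Acceleration in Unrolled Quadratic Optimization with Persistent Evolution Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

Persistent Evolution Strategies (PES) redraws its perturbations every $K$ steps and returns an unbiased gradient of the resulting smoothed meta-objective. Existing analyses study how $K$ affects variance. We show that it also limits what can be learned, however many particles are used. We tune a momentum optimizer on a convex quadratic with condition number $\kappa$ and no large spectral gaps, perturbing log learning rates and logit momenta at scale $\sigma\le1$. On long inner problems, every heavy ball setting that the PES objective prefers to not training has iteration complexity $\Omega(\sqrt\kappa+\sigma^2\kappa/K)$ once the perturbations are removed. We prove corresponding bounds for Nesterov momentum, where a longer truncation can destroy acceleration, and for quasi-hyperbolic momentum, where the bound reaches $(\sigma^2\kappa)^{2/3}$. For small $\sigma$ and bounded perturbations these bounds are tight, and a second momentum buffer restores $O(\sqrt\kappa)$ for every $K$. On a finely spaced spectrum, the quasi-hyperbolic bound holds for every bounded perturbation sequence whose learning rate fluctuates as much as in PES on the time scale $K$.

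## 1. Introduction

Learning rates and momenta are often tuned by unrolling an optimizer and estimating the gradient of its cumulative loss. Cutting the unroll into pieces of length $K$ makes updates cheap, but favors settings that do well in the short term (Wu et al., 2018; Metz et al., 2019). Vicol et al. (2021) proposed PES to remove this truncation bias. Each particle keeps its state between partial unrolls, receives a fresh perturbation in each one, and records the sum of its perturbations.

PES is unbiased for a smoothed meta-objective. It is also unbiased for the true gradient when the meta-loss is quadratic in the per-unroll parameters. That hypothesis fails in unrolled optimization, even when the inner problem is quadratic. The smoothed objective then depends on $K$, and one can ask how good the settings it prefers can be.

We answer this for momentum optimizers on quadratics. An accelerated optimizer behaves like a collection of weakly damped oscillators. Redrawing its learning rate every $K$ steps feeds energy into those whose period is of order $K$. The particles can therefore diverge at settings that converge quickly without perturbations, and the smoothed objective prefers slower settings. The truncation length re-enters through the smoothing, at a cost polynomial in the condition number.

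**Contributions**

- We prove the lower bounds in Table 1 for Gaussian perturbations with any $\sigma\le1$. They hold on a single quadratic of dimension $O(\log\kappa)$, and they concern typical particles as well as the expected loss.
- We match each bound up to constants, for small $\sigma$ and perturbations conditioned to be bounded. In this regime, two momentum buffers can be polynomially faster than any of the three one-buffer optimizers.
- For quasi-hyperbolic momentum on a finely spaced spectrum, we extend the lower bound to arbitrary bounded perturbation sequences. It depends only on how much the average learning rate changes between consecutive windows of length $K$.

## 2. Background

Appendix A collects the notation. The letters $c,C$ denote positive absolute constants, which may change from line to line.

**Problem Setup.** Let $\kappa\ge2$. Let $\Lambda\subset[1/\kappa,1]$ be a finite set that contains both endpoints and whose consecutive elements have ratio at most 4. A set of size $\lceil\log_4\kappa\rceil+1$ suffices. The inner loss is
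$$f(x)=\tfrac12\sum_{\lambda\in\Lambda}\lambda x_\lambda^2 .$$
Each coordinate starts with loss 1, and momentum buffers start at zero. Write $x_t(\lambda)$ for coordinate $\lambda$ at step $t$, divided by its initial value. The meta-loss is the sum of training losses,
$$L=\sum_{t=0}^T\sum_{\lambda\in\Lambda}x_t(\lambda)^2 .$$
Not training at all gives $L=(T+1)|\Lambda|$.

**Inner Optimizers.** A step computes $g=\nabla f(x)$, updates each buffer by $m_j\leftarrow\beta_jm_j+g$, and subtracts from $x$ the vector listed in Table 1. Quasi-hyperbolic momentum (QHM; Ma & Yarats, 2019) weights the buffer and the gradient separately. The two-buffer optimizer is aggregated momentum (Lucas et al., 2019). The outer parameter $\theta$ consists of the logarithms of the learning rates $\eta,\nu$ and the logits of the momenta. These are the scales that Vicol et al. (2021) use for such hyperparameters.

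**Convergence Rate.** Without perturbations, each coordinate and its buffers evolve by a fixed matrix $M_\lambda(\theta)$. We define
$$r(\theta)=1-\max_{\lambda\in\Lambda}\big(\text{spectral radius of }M_\lambda(\theta)\big).$$
When $r(\theta)>0$, the iteration complexity is $1/r(\theta)$. Tuned gradient descent has complexity of order $\kappa$. Each optimizer in Table 1 can be tuned to order $\sqrt\kappa$, which we call acceleration.

**Smoothing.** A PES particle uses $\theta+\epsilon^{(i)}$ throughout its $i$-th partial unroll of $K$ steps. All entries of all the $\epsilon^{(i)}$ are independent $\mathcal N(0,\sigma^2)$ variables. With $\theta$ fixed during an inner problem, the mean of the PES estimator is the gradient of
$$J_K(\theta)=\mathbb E\,L(\theta+\epsilon^{(1)},\theta+\epsilon^{(2)},\dots).$$
We study this objective, so neither Monte Carlo error nor hysteresis plays a role.

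**Bounded Perturbations.** We call the perturbations *bounded* when every entry is conditioned to lie in $[-1,1]$. This removes rare enormous learning rates, which can dominate an expectation. A Gaussian particle satisfies the condition with probability at least $1-6\lceil T/K\rceil e^{-1/(2\sigma^2)}$. For $\sigma=0.1$ the exponential equals $e^{-50}$.

## 3. Related Work

**Table 1. Best iteration complexity compatible with PES, up to constants.** The lower bounds assume $\sigma\le1$ and a long inner problem (Corollary 4.2). The upper bounds assume small $\sigma$ and bounded perturbations (Statement 4.3).

| Inner optimizer | Step | Complexity $\mathcal I$ |
|---|---|---|
| Heavy ball | $\eta m$ | $\max\{\sqrt\kappa,\ \sigma^2\kappa/K\}$ |
| Nesterov, $\sigma^2K\le c$ | $\eta(g+\beta m)$ | $\sqrt\kappa$ |
| Nesterov, $\sigma^2K\ge C$ | $\eta(g+\beta m)$ | $\max\{\sqrt\kappa,\ \sigma^2\kappa/K\}$ |
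| QHM | $\eta m+\nu g$ | $\max\{\sqrt\kappa,\ \min(\sigma^2\kappa/K,\ \sigma\sqrt{K\kappa})\}$ |
| Two buffers | $\eta(m_1+m_2)$ | $\sqrt\kappa$ |

**Online Evolution Strategies.** ES-Single (Vicol et al., 2023) and Noise-Reuse ES (Li et al., 2023) keep one perturbation for a whole inner problem. Li et al. observe that each resampling period defines its own smoothed objective. They compare variances under an assumption that makes antithetic differences linear in the perturbation, and under it all these estimators have the same mean. PES and its guarantee for quadratic losses remain in use for learned optimizers (Huang et al., 2026). We know of no earlier bound on how resampling degrades the settings that the objective prefers.

**Momentum under Noise.** Heavy ball and Nesterov momentum can lose acceleration under independent minibatch noise (Kidambi et al., 2018; Liu & Belkin, 2020; Morwani et al., 2026). Our heavy ball bound at $K=1$ is close in spirit to these results. Under multiplicative gradient noise that is independent across steps, suitable one-buffer methods retain the $\sqrt\kappa$ dependence (Vaswani et al., 2019; Gupta et al., 2024). Table 1 determines what happens when the noise persists for $K$ steps.

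The closest work on the mechanism is by Banman et al. (2022). They identify parametric resonance in momentum methods under periodic covariate shift, using a continuous-time model, and observe it empirically under random shifts. They do not derive complexity bounds. Lucas et al. (2019) introduced the idea that extra buffers damp oscillations.

**Techniques.** Our first lower bound adapts the weak-disorder expansion of Lyapunov exponents (Pastur & Figotin, 1992). The upper bounds use energies with a cross term, as in hypocoercivity (Villani, 2009), and refine the dwell-time argument for switched systems (Hespanha & Morse, 1999). The bound for arbitrary sequences uses a finite-horizon, damped analogue of an identity of Kotani (1984). Bessonov & Denisov (2020) prove a related connection between logarithmic spectral integrals and local oscillation of coefficients.

## 4. The Smoothing Bias of PES

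We first explain informally where the rates come from, and then state the lower and upper bounds.

**Intuition.** Let $\delta=1-\beta$. Coordinate $\lambda$ oscillates at frequency about $\omega=\sqrt{\eta\lambda}$, with damping about $\delta+\nu\lambda$. Resampling the learning rate amplifies it at a rate of up to
$$\sigma^2\min\{K\omega^2,\ 1/K\}.$$
At $\omega\approx1/K$, stability therefore requires $\delta\gtrsim\sigma^2/K$ or $\nu/\eta\gtrsim\sigma^2K$. The first choice overdamps the smallest eigenvalue and costs $\sigma^2\kappa/K$ iterations. The second forces $\eta$ to be small and costs $\sigma\sqrt{K\kappa}$. With two buffers, one can supply the damping while the other supplies the acceleration.

**Fast Settings Diverge under PES.** The next two results are proved in Appendix B.

**Statement 4.1 (Lower bound).** *Let $0<\sigma\le1$, let $T$ be a positive multiple of $K$, and let the perturbations be Gaussian or bounded. Consider heavy ball, QHM, or Nesterov momentum with $\sigma^2K\ge C$, and take $\mathcal I$ from Table 1. If $r=r(\theta)\ge C/\mathcal I$, then a PES particle satisfies*
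$$\mathbb E\log L\ \ge\ 2rT-\log T-C,\qquad \mathbb P\Big(L\ge \frac{e^{rT}}{CT}\Big)\ \ge\ 1-\frac{C}{rT}.$$

Thus the particles diverge on the time scale on which the unperturbed optimizer converges.

**Corollary 4.2.** *Let $\sigma$, $T$ and the perturbations be as in Statement 4.1. For any row of Table 1, suppose that $T\ge C\,\mathcal I\log(\kappa|\Lambda|)$. Then every $\theta$ with $J_K(\theta)\le(T+1)|\Lambda|$ has $r(\theta)\le C/\mathcal I$.*

The corollary covers any minimizer of $J_K$, because $J_K\to(T+1)|\Lambda|$ as the learning rates tend to zero.

**The Bounds Are Attained.** Appendix C gives explicit settings.

**Statement 4.3 (Upper bound).** *There is an absolute constant $\sigma_0>0$ with the following property. For $0<\sigma\le\sigma_0$, every $K$, and each applicable row of Table 1, there is a $\theta$ with $r(\theta)\ge c/\mathcal I$ whose particles, under bounded perturbations, satisfy*
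$$\mathbb E\,x_t(\lambda)^2\le C\sqrt{t+1}\;e^{-ct/\mathcal I}\qquad\text{for all }t\ge0,\ \lambda\in[1/\kappa,1].$$

### 4.1 Arbitrary Perturbation Sequences

One might try to avoid the resonance with smooth, autoregressive or periodic perturbations. To cover all such designs, let step $t$ use $\theta+\epsilon_t$, where $(\epsilon_t)$ is any deterministic or random sequence with entries in $[-1,1]$. Let $e_t=\eta_t/\eta$ be the relative learning rate, and define
$$\bar e_t=\frac1K\sum_{j=t+1}^{t+K}e_j,\qquad V_K=\frac1T\sum_{t=0}^{T-2K}(\bar e_{t+K}-\bar e_t)^2 .$$
Up to normalization, $V_K$ is the Allan (1966) variance at scale $K$. Appendix D proves the following.

**Statement 4.4 (Any perturbation sequence).** *Consider QHM, and suppose that $\Lambda$ contains $2T^2+1$ equally spaced points from $1/\kappa$ to $1$. Let $0<\sigma\le1$, and let $\mathcal I$ be the QHM entry of Table 1. If $\mathbb EV_K\ge\sigma^2$ and $r=r(\theta)\ge C/\mathcal I$, then*
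$$\mathbb E\log L\ge2rT-C .$$

For bounded PES perturbations, $\bar e_{t+K}-\bar e_t$ combines three independent values with weights $p-1$, $1-2p$ and $p$, for some $p\in[0,1)$. The squared weights sum to between $1/2$ and $2$, so $\mathbb EV_K$ is of order $\sigma^2$ when $T\ge4K$. For small $\sigma$, Statement 4.3 therefore shows that PES attains the best QHM complexity, up to constants, among bounded schemes with this much fluctuation.

## 5. Consequences for Hyperparameter Optimization

In this section $\sigma\le\sigma_0$ is fixed, $\kappa$ is large, and the perturbations are bounded, so that both sides of Table 1 apply.

**Truncation Length.** For heavy ball, a truncation length of order at least $\sigma^2\sqrt\kappa$ is necessary and sufficient for acceleration to be compatible with PES. At fixed $K$, the best compatible setting has the same order in $\kappa$ as gradient descent.

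**Longer Truncations Can Be Worse.** Nesterov momentum can remain accelerated for $K\le c/\sigma^2$. At $K=\lceil C/\sigma^2\rceil$ its complexity is of order $\sigma^4\kappa$. Acceleration returns only when $K$ reaches order $\sigma^2\sqrt\kappa$. For QHM, the worst truncation length is of order $(\sigma^2\kappa)^{1/3}$, where the complexity is of order $(\sigma^2\kappa)^{2/3}$.

**Noise Reuse.** ES-Single and Noise-Reuse ES never resample within an inner problem. Statement 4.3 with $K\ge\max\{T,\sqrt\kappa\}$ shows that their particles converge at accelerated settings, for every optimizer in Table 1. Their known advantage in variance can be offset by giving PES more particles. This advantage cannot, because the number of particles does not affect $J_K$.

## 6. Conclusion

An unbiased PES gradient does not make the outcome of meta-optimization independent of the truncation length. For four momentum optimizers on quadratics, we bounded that dependence from below, and matched the bounds for small bounded perturbations. We have not optimized the constants or resolved the window $c<\sigma^2K<C$ for Nesterov momentum. The results use exact inner gradients and the parameterization of Section 2, and they do not cover neural learned optimizers.

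---

# Supplementary Material

- Appendix A fixes notation.
- Appendix B proves Statement 4.1 and Corollary 4.2.
- Appendix C proves Statement 4.3.
- Appendix D proves Statement 4.4.

## A. Notation

| Symbol | Meaning |
|---|---|
| $\delta,\ \delta_j$ | $1-\beta,\ 1-\beta_j$ |
| $\eta_1,\ \eta_0$ | Coefficients of a one-buffer step $\eta_1m+\eta_0g$ |
| $\tilde\eta,\ \tilde\delta,\dots$ | Perturbed values during one partial unroll |
| $x',\ y',\dots$ | Values after one step |
| $O(\cdot),\ \asymp$ | Upper bound and two-sided bound, with absolute constants |

The pair $(\eta_1,\eta_0)$ equals $(\eta,0)$ for heavy ball, $(\eta\beta,\eta)$ for Nesterov, and $(\eta,\nu)$ for QHM. Both $\log\beta$ and $\log\delta$ are 1-Lipschitz functions of $\operatorname{logit}\beta$. A perturbation with entries in $[-1,1]$ therefore changes each of $\eta,\nu,\beta,\delta$ by a factor of at most $e$. Coordinates evolve separately, so we treat one $\lambda$ at a time, starting from $x=1$.

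## B. Proof that Fast Settings Diverge

### B.1 Constraints on Fast Settings

**Lemma B.1.** *If a one-buffer optimizer has $r=r(\theta)\ge8/\kappa$, then*
$$\eta_0<2,\qquad\eta_1<4,\qquad\frac r2\le\delta\le\frac{4\eta_1}{\kappa r},\qquad\eta_1\ge\frac{\kappa r^2}8 .$$
*Every optimizer in Table 1 has $r\le8/\sqrt\kappa$.*

*Proof.* With one buffer, the characteristic polynomial is
$$\chi(z)=(z-\beta)(z-1+\eta_0\lambda)+\eta_1\lambda z .$$
Its roots $z_1,z_2$ have modulus at most $1-r$. At $\lambda=1$, the inequality $\chi(-1)>0$ gives $\eta_0<2$ and $\eta_1<4$.

Now take $\lambda=1/\kappa$, so that $a=\eta_0/\kappa\le r/4$. From $z_1z_2=(1-\delta)(1-a)\le1-r$ we get $\delta+a\ge r$, and so $\delta\ge r/2$. Both $|1-z_i|$ are at least $r$. One of them is at least $\delta/2$, because $2-z_1-z_2\ge\delta$. Hence
$$a\delta+\eta_1/\kappa=\chi(1)\ge r\delta/2 .$$
This gives $\eta_1\ge\kappa r\delta/4\ge\kappa r^2/8$, and so $r\le8/\sqrt\kappa$. The last bound is trivial if $r<8/\kappa$.

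With two buffers,
$$\chi(z)=(z-1)(z-\beta_1)(z-\beta_2)+\eta\lambda z(2z-\beta_1-\beta_2),$$
and $\sum_i(1-z_i)=\delta_1+\delta_2+2\eta\lambda$. If $r>0$, taking $\lambda=1$ gives $\eta\le3$. Taking $\lambda=1/\kappa$ gives $\eta(\delta_1+\delta_2)/\kappa=\chi(1)\ge r^2(\delta_1+\delta_2)/3$. Thus $r\le3/\sqrt\kappa$. ∎

### B.2 Growth of a Resonant Coordinate

**Lemma B.2.** *There are absolute constants $\tau_0,c_1\in(0,1/8]$ with the following property. Let $\sigma$, $T$ and the perturbations be as in Statement 4.1. For a one-buffer optimizer and $\lambda\in\Lambda$, set*
$$\omega^2=\lambda\,\mathbb E\tilde\eta_1,\qquad\tau=K\omega,\qquad\gamma=\sigma^2K\omega^2,\qquad\mu=\delta+\eta_0\lambda .$$
*If $\tau\le\tau_0$ and $\mu\le c_1\gamma$, then*
$$\log L\ge c\gamma T-\log T-C+\mathcal M,$$
*where $\mathbb E\mathcal M=0$ and $\mathbb E\mathcal M^2\le C\gamma T$.*

*Proof.* Put $y=\omega m/\lambda$, $\zeta=\tilde\eta_1/\mathbb E\tilde\eta_1-1$, $a=\eta_0\lambda$ and $\tilde a=\tilde\eta_0\lambda$. One step is
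$$y'=(1-\tilde\delta)y+\omega x,\qquad x'=(1-\tilde a)x-\omega(1+\zeta)y'. \tag{1}$$
Its determinant is $(1-\tilde\delta)(1-\tilde a)$. Define
$$Z=\tilde\delta+\tilde a+|\log(1-\tilde\delta)|+\big|\log|1-\tilde a|\big| .$$

**Moments.** Let $\epsilon_\eta,\epsilon_\beta$ be the perturbations of $\log\eta$ and $\operatorname{logit}\beta$. The ratio $\tilde\eta_1/\eta_1$ is $e^{\epsilon_\eta}$ times an independent factor whose logarithm is at most $|\epsilon_\beta|$ in absolute value. Hence
$$\mathbb E\tilde\eta_1\asymp\eta_1,\qquad\mathbb E\zeta=0,\qquad v:=\mathbb E\zeta^2\asymp\sigma^2,\qquad\mathbb E|\zeta|^3\le C\sigma^2 .$$

We also claim that $\mathbb EZ^2\le C\mu^2$. Since $\mu\le1/8$, we have $\tilde\delta\le|\log(1-\tilde\delta)|\le2\delta e^{-\epsilon_\beta}$. Next, $|\log|1-\tilde a||\le2\tilde a$ unless $\tilde a\in[1/2,2]$. This exception cannot occur if $a=0$ or if the perturbations are bounded.

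In the remaining case, put $s=\log(1/(2a))\ge1$. The density of $\log\tilde a$ on $[-\log2,\log2]$ is at most
$$\sigma^{-1}e^{-s^2/(2\sigma^2)}\le e^{-s^2/2}\le Ca^2 .$$
The function $\log^2|1-e^u|$ is integrable on this interval, which proves the claim.

**One partial unroll.** Define $\varphi=2\arcsin(\omega/2)$, and use the complex coordinate $z=x+iye^{-i\varphi/2}$. Then $|z|\asymp|(x,y)|$. When $\tilde\delta=\tilde a=0$, step (1) becomes
$$z\mapsto(I-\omega'\zeta N)\,e^{i\varphi}z,\qquad Nz=\operatorname{Im}z,\qquad\omega'=\omega/\cos(\varphi/2).$$
The real-linear map $N$ satisfies $N^2=0$.

Put $\alpha=K\varphi\asymp\tau$. Then $K$ such steps send $z$ to an ordered product of the factors $I-\omega'\zeta N_k$, $0\le k<K$, applied to $e^{i\alpha}z$. Here
$$N_k=e^{ik\varphi}Ne^{-ik\varphi}=N+O(\tau),\qquad N_kN_l=O(\tau).$$

Let $z_+$ be the actual state after the partial unroll. Write $e^{i\alpha}z=|z|e^{i\phi}$, and let $\Delta$ be the principal logarithm of $z_+/(e^{i\alpha}z)$. Set
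$$R=\tau^3(\zeta^2+|\zeta|^3)+KZ .$$

Suppose first that $\tau|\zeta|+KZ\le c_2$, for a small constant $c_2$. Restoring the damping changes the $K$-step matrix by $O(KZ)$. Expanding the product gives $e^\Delta=1-\zeta\Gamma+O(R)$, where
$$\Gamma=\omega'e^{-i\phi}\sum_kN_k(e^{i\phi})=\tau e^{-i\phi}\sin\phi+O(\tau^2).$$
The quantity $\Gamma$ does not depend on the current perturbation. Taking logarithms,
$$\Delta=-\zeta\Gamma-\tfrac12\zeta^2\Gamma^2+O(R),\qquad|\Delta|\le C(\tau|\zeta|+KZ). \tag{2}$$

Both estimates also hold when $\tau|\zeta|+KZ>c_2$. In the norm $|z|$, the one-step matrix $M$ satisfies $\|M\|\le1+C(\omega|\zeta|+Z)$ and $\|M^{-1}\|=\|M\|/|\det M|$. Together with $|\operatorname{Im}\Delta|\le\pi$, this gives the second estimate. The first follows because in this case $1+\tau|\zeta|+\tau^2\zeta^2+KZ\le CR$.

Let $\mathbb E_*$ denote expectation given the earlier partial unrolls. Since $e^{-i\phi}\sin\phi=(1-e^{-2i\phi})/(2i)$, equation (2) yields
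$$\mathbb E_*\Delta=\frac{v\tau^2}8(1-e^{-2i\phi})^2+O(\sigma^2\tau^3+K\mu),\qquad\mathbb E_*|\Delta|^2\le C\sigma^2\tau^2. \tag{3}$$

**Removing the phase.** The real part of $(1-e^{-2i\phi})^2$ is $1-2\cos2\phi+\cos4\phi$. Define
$$\psi(\phi)=\frac{\sin(2\phi-\alpha)}{\sin\alpha}-\frac{\sin(4\phi-2\alpha)}{2\sin2\alpha},\qquad U=\log|z|+\frac{v\tau^2}8\psi(\phi).$$
Then $\psi(\phi+\alpha)-\psi(\phi)=2\cos2\phi-\cos4\phi$, and $\psi,\psi',\psi''$ are $O(1/\tau)$. The next value of $\phi$ is $\phi+\alpha+\operatorname{Im}\Delta$. By (3) and Taylor's theorem,
$$\mathbb E_*(U_+-U)=\frac{v\tau^2}8+O(\sigma^2\tau^3+K\mu),\qquad\operatorname{Var}_*(U_+-U)\le C\sigma^2\tau^2 .$$
We have $K\mu\le c_1\sigma^2\tau^2$. For small $\tau_0$ and $c_1$, the drift is therefore at least $c\sigma^2\tau^2=cK\gamma$.

Summing over the $T/K$ partial unrolls shows that $\log|z_T|$ is at least $c\gamma T-C$ plus a martingale with second moment at most $C\gamma T$. Finally, (1) gives $|y_T|\le\sum_{t<T}|x_t|$, so $|z_T|^2\le CTL$. ∎

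### B.3 Proof of Statement 4.1 and Corollary 4.2

Let $B$ be a large absolute constant. Assume that $r\ge B/\mathcal I$, and for Nesterov also that $\sigma^2K\ge B$. Since $\mathcal I\le\kappa$, Lemma B.1 applies and gives $\mathcal I\ge B\sqrt\kappa/8$. Thus $\mathcal I$ equals the second term of its maximum, and is at most $\sigma^2\kappa/K$. It follows that
$$K\le\frac{8\sigma^2\sqrt\kappa}B,\qquad\delta\le\frac{4\sigma^2\eta_1}{BK},\qquad\eta_0\le\frac{16\sigma^2K\eta_1}B. \tag{4}$$
The third bound is checked separately for each optimizer:

- For heavy ball, $\eta_0=0$.
- For Nesterov, $\delta\le1/2$, so $\eta_0\le2\eta_1\le2\sigma^2K\eta_1/B$.
- For QHM, $r\ge B/(\sigma\sqrt{K\kappa})$, so $\eta_0<2\le16\eta_1/(\kappa r^2)\le16\sigma^2K\eta_1/B^2$.

Choose the largest $\lambda\in\Lambda$ with $K^2\lambda\,\mathbb E\tilde\eta_1\le\tau_0^2$. By (4), the value $1/\kappa$ qualifies when $B$ is large. Either $\lambda=1$, or the spacing of $\Lambda$ gives $4K^2\lambda\,\mathbb E\tilde\eta_1>\tau_0^2$. In both cases $K^2\lambda\ge c$.

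With $\gamma$ and $\mu$ as in Lemma B.2, equation (4) now gives $\mu\le C\gamma/B$. Also $r\le2\delta\le C\gamma/B$. For large $B$, Lemma B.2 applies, and its coefficient $c\gamma$ is at least $2r$. Taking expectations proves the first claim of Statement 4.1. Chebyshev's inequality gives $\mathbb P(\mathcal M<-c\gamma T/2)\le C/(\gamma T)$, which proves the second.

For Corollary 4.2, the two rows whose entry is $\sqrt\kappa$ follow from Lemma B.1. In the other rows, $r\ge B/\mathcal I$ and Jensen's inequality would give
$$\log J_K\ge2T/\mathcal I-\log T-C .$$
Since $\mathcal I\le\kappa$, this exceeds $\log((T+1)|\Lambda|)$ when $T\ge C\,\mathcal I\log(\kappa|\Lambda|)$. ∎

## C. Proof that the Bounds Are Attained

### C.1 Random Switching between Nearby Norms

A dwell-time argument charges a factor $1+O(\sigma)$ for each switch between norms at distance $\sigma$. For independent switches we need the sharper factor $1+O(\sigma^2)$.

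**Lemma C.1.** *Let $A$ and $W$ be random $d\times d$ matrices. Suppose that $W$ is symmetric positive definite, $W^{\pm1}$ are bounded, and $\|WAW^{-1}\|\le1$. Let $\mathcal WX=WXW$ act on matrices with the Frobenius norm, and let $s=\frac12\mathbb E\|\mathcal W-\mathcal W^{-1}\|^2$. For $n\ge1$ independent copies of $A$,*
$$\mathbb E\|A_n\cdots A_1\|_F^2\le ed\sqrt n\,(1+s)^n .$$

*Proof.* Let $\Phi(X)=\mathbb E\,AXA^\top$ and $U=WAW^{-1}$. Put $Y=\mathcal WX$ and $Z=UYU^\top-Y$. Since $\|Y+Z\|_F\le\|Y\|_F$, we have $\langle Y,Z\rangle\le-\frac12\|Z\|_F^2$. The operator $\mathcal W$ is self-adjoint, so
$$\langle X,AXA^\top-X\rangle=\langle Y,Z\rangle+\langle(\mathcal W^{-1}-\mathcal W)X,Z\rangle\le\tfrac12\|(\mathcal W^{-1}-\mathcal W)X\|_F^2 .$$
Thus $\langle X,\Phi X\rangle\le(1+s)\|X\|_F^2$. Differentiating $\|e^{t\Phi}X\|_F^2$ gives $\|e^{t\Phi}\|\le e^{(1+s)t}$ for $t\ge0$.

Every $\Phi^k(I)$ is positive semidefinite, so
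$$\frac{t^n}{n!}\operatorname{tr}\Phi^n(I)\le\operatorname{tr}e^{t\Phi}(I)\le d\,e^{(1+s)t}.$$
Take $t=n/(1+s)$ and use $n!\le e\sqrt n(n/e)^n$. The trace of $\Phi^n(I)$ is the required expectation. ∎

### C.2 Energy Estimates

Fix $\lambda$, and let $\omega=\sqrt{\eta\lambda}$. Put $a=\eta_0\lambda$ for one buffer and $a=0$ for two. With one buffer, write $\delta_1=\delta$. With two, assume $\delta_1\le\delta_2$. Define
$$\ell(\mu)=\min\{\mu,\ \omega^2/\mu\},\qquad h=\begin{cases}\ell(\max\{a,\delta\})&\text{one buffer},\\ \max\{\ell(\delta_1),\ell(\delta_2)\}&\text{two buffers}.\end{cases}$$

**Lemma C.2.** *There is an absolute constant $c_0\in(0,1)$ such that the following holds when $\omega,a,\delta_j\le c_0$. In the coordinates $(x,\omega m_j/\lambda)$ there are quadratic forms $Q_u$, for $u\in[-1,1]$, with*
$$cI\preceq Q_u\preceq CI,\qquad\|Q_u-Q_0\|\le C|u| .$$
*Any step at $\theta+\epsilon$, with $\|\epsilon\|_\infty\le1$ and $\tilde\eta=\eta e^u$, multiplies $Q_u$ by at most $1-ch$.*

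*Proof.* Put $\tilde\omega=\omega e^{u/2}$, $y_j=\tilde\omega m_j/\lambda$, $Y=\sum_jy_j$ and $w=(x,y)$. One step is
$$y_j'=(1-\tilde\delta_j)y_j+\tilde\omega x,\qquad x'=(1-\tilde a)x-\tilde\omega Y',$$
with an extra term $\tilde\omega\tilde\delta y_1'$ in $x'$ for Nesterov. Let $D$ be the diagonal matrix with entries $\tilde a,\tilde\delta_j$. Put $\mathcal D=w^\top Dw$ and $\mu=\max\{a,\delta_j\}$, so that $|Dw|^2\le C\mu\mathcal D$.

**The undamped energy.** Let $M_0$ be the step with $D=0$. It preserves $H(w)=|w|^2+\tilde\omega xY$, because the values before and after the step both equal $xx'+|y'|^2$. In general,
$$w'=M_0w-Dw+O(\omega|Dw|+\omega^2\mu|w|).$$
For small $c_0$, it follows that
$$H(w')-H(w)=-2\mathcal D+O\big(\omega|w||Dw|+|Dw|^2+\omega^2\mu|w|^2\big)\le-\mathcal D+C\omega^2\mu|w|^2. \tag{5}$$

**The cross term.** Direct expansion gives
$$x'y_j'-xy_j=\tilde\omega(x^2-y_jY)+O\Big(\sqrt{(a+\delta_j)\mathcal D}\,|w|+\omega^2|w|^2+\mathcal D\Big).$$
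Choose a form $R$, and a number $\mu_*$ with $h=\ell(\mu_*)$, as follows.

| Case | $\mu_*$ | $R$ | Leading term of $(R(w')-R(w))/\tilde\omega$ |
|---|---|---|---|
| $h=\ell(\delta_1)$ and $a\le\delta_1$ | $\delta_1$ | $-xy_1$ | $-x^2+y_1Y$ |
| One buffer, $a>\delta$ | $a$ | $xy_1$ | $x^2-y_1^2$ |
| Two buffers, $h=\ell(\delta_2)$ | $\delta_2$ | $2xy_1-3xy_2$ | $-x^2-2y_1^2+y_1y_2+3y_2^2$ |

In each case the last column is at most $-|w|^2+C\mathcal D/\mu_*$. Also $a+\delta_j\le2\mu_*$ for every $j$ that appears in $R$. Since $h\le\min\{\mu_*,\omega,\omega^2/\mu_*\}$ and $\tilde\omega\ge\omega/2$,
$$\frac h\omega\big(R(w')-R(w)\big)\le-\frac h2|w|^2+C\mathcal D+C\sqrt{h\mathcal D}\,|w|+Ch\omega|w|^2\le-\frac h4|w|^2+C\mathcal D. \tag{6}$$

**Combining.** Set $Q_u=H+c_3(h/\omega)R$. Choose $c_3$ small enough that $Q_u\asymp|w|^2$ and that the $\mathcal D$ term from (6) is absorbed by (5). We have
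$$\omega^2\mu=\ell(\mu)\max\{\omega,\mu\}^2\le c_0^2h .$$
For small $c_0$, each step therefore lowers $Q_u$ by at least $c_3h|w|^2/8$. The form depends on the perturbation only through $u$. In the coordinates of the statement, its coefficients have bounded derivatives in $u$. ∎

**Lemma C.3.** *Under the hypotheses of Lemma C.2, with bounded perturbations and $\sigma\le1$,*
$$\mathbb Ex_t^2\le C\sqrt{t+1}\,\exp\big(-cht+C\sigma^2\ell(1/K)\,t\big).$$

*Proof.* Let $\rho^2=1-ch\ge1/2$, let $M$ be the one-step matrix, and let $\tau=K\omega$. An incomplete final unroll of $k$ steps multiplies the norm by at most $C\rho^k$, so we may take $t=nK$. Note that $K\ell(1/K)=\min\{1,\tau^2\}$.

If $\tau\ge1$, use coordinates in which $Q_0=I$. Apply Lemma C.1 with $A=\rho^{-K}M^K$ and $W=Q_u^{1/2}$. Since $\|W^{\pm1}-I\|\le C|u|$, we have $s\le C\sigma^2$.

If $\tau<1$, put $\mathbb E\tilde\eta=\eta e^{\bar u}$ and $\zeta=\tilde\eta/\mathbb E\tilde\eta-1$. The step is affine in $\tilde\eta$, so $M=\bar M+\zeta F$. Here $\bar M$ and $F$ depend only on the other entries of the perturbation, and are independent of $\zeta$. In the fixed norm $Q_{\bar u}$, we have $\|\bar M\|\le\rho$ and $\|F\|\le C\omega$. As $\zeta$ is bounded,
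$$M^K=\bar M^K+\zeta F_1+O(\rho^K\tau^2\zeta^2),\qquad\|F_1\|\le C\rho^K\tau,$$
where $F_1$ depends only on $\bar M$ and $F$. The term of $\|M^Kw\|^2$ that is linear in $\zeta$ has mean zero. Hence
$$\mathbb E\|M^Kw\|^2\le\rho^{2K}(1+C\sigma^2\tau^2)\|w\|^2,$$
and we iterate over the partial unrolls. ∎

### C.3 Proof of Statement 4.3

By Lemma C.3, there is an absolute constant $C_2\ge1$ such that, with $q=C_2\sigma^2$, it suffices to arrange
$$h\ge q\,\ell(1/K)\quad\text{and}\quad h\ge c/\mathcal I\qquad\text{for all }\lambda\in[1/\kappa,1]. \tag{7}$$
Lemma C.2 at $\epsilon=0$ then also gives $r(\theta)\ge c/\mathcal I$. Choose $\sigma_0$ so that $q\le c_0$, and write $\omega_{\min}=\sqrt{\eta/\kappa}$. All the settings below satisfy the hypotheses of Lemma C.2.

**(a) Heavy ball, Nesterov, or QHM with $\nu=\eta$.** Take $\eta=c_0^2$ and $\delta=\max\{\omega_{\min},q/K\}$. Since $a\le\omega$, we have $h\ge\ell(\delta)$.

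- If $\delta\le\omega$, then $\ell(\delta)=\max\{\omega_{\min},q/K\}$.
- Otherwise $\delta=q/K$. Then $\ell(\delta)=K\omega^2/q$, which is at least $qK\omega^2$ and at least $c_0^2K/(q\kappa)$.

This proves (7) with $\mathcal I=\max\{\sqrt\kappa,\sigma^2\kappa/K\}$.

**(b) QHM with $K\le\kappa$, or Nesterov with $qK\le1$.** Put $b=\max\{1,qK\}\le\kappa$. Take $\eta=c_0^2/b$ and $\delta=\omega_{\min}$, and for QHM take $\nu=c_0^2$. Then $a=b\omega^2$.

- If $a\le\omega$, then $h=\max\{b\omega^2,\omega_{\min}\}$.
- Otherwise $b=qK$. Then $h=1/b$, which is at least $q/K$ and at least $1/\sqrt{b\kappa}$.

This proves (7) with $\mathcal I=\max\{\sqrt\kappa,\sigma\sqrt{K\kappa}\}$. For QHM, use (b) when $\sigma\sqrt{K\kappa}\le\sigma^2\kappa/K$, which implies $K\le\kappa$. Use (a) otherwise.

**(c) Two buffers.** Take $\eta=c_0^2$, $\delta_1=\omega_{\min}$ and $\delta_2=\max\{\omega_{\min},q/K\}$. Then $\ell(\delta_1)=c_0/\sqrt\kappa$, and the calculation in (a) gives $\ell(\delta_2)\ge q\,\ell(1/K)$. This proves (7) with $\mathcal I=\sqrt\kappa$. ∎

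## D. Proof for Arbitrary Perturbation Sequences

We evaluate the optimizer at a negative curvature, where its matrices have positive entries and can be analyzed for any sequence. Poisson's formula then transfers the estimate to positive curvatures.

Fix a realization of the perturbations. Put $b=\nu/\eta$ and $b_t=\nu_t/\eta$. Then $e_t\in[1/3,3]$, $b_t\le3b$ and $1-\beta_t\le3\delta$. We can write $x_T(\lambda)=X(\eta\lambda)$, where $X$ is a polynomial of degree at most $T$ with $X(0)=1$.

For $\eta\lambda=-\xi^2$ and $y_t=\xi m_t/\lambda$, the recursion is
$$y_t=\beta_ty_{t-1}+\xi x_{t-1},\qquad x_t=(1+b_t\xi^2)x_{t-1}+e_t\xi y_t. \tag{8}$$
It shows that $X(-\xi^2)\ge1$ for $\xi>0$, and that
$$\log|X(\omega^2)|\le CT\big(|\omega|+b|\omega|^2\big)\qquad\text{for all }\omega\in\mathbb C. \tag{9}$$
Let $\Psi(\xi)=\log X(-\xi^2)$, and define
$$S=\big[\Psi(\xi)-\xi\Psi'(\xi)\big]_{\xi=1/K},\qquad\varepsilon=\delta+\frac{1+b}{K^2}.$$
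In the next two lemmas, $T\ge4K$ and $K\varepsilon$ is at most a small absolute constant.

### D.1 Negative Curvature

**Lemma D.1.** $S\ge cTV_K/K-C(T\varepsilon+1)$.

*Proof.* Let $\xi=1/K$. The matrix of (8) is
$$M_t=\begin{pmatrix}1+(b_t+e_t)\xi^2&\xi e_t\beta_t\\ \xi&\beta_t\end{pmatrix}=I+\xi\begin{pmatrix}0&e_t\\1&0\end{pmatrix}+O(\varepsilon).$$
Define $(x_t^*,y_t^*)=(1,0)M_T\cdots M_{t+1}$, so that $x_T=x_t^*x_t+y_t^*y_t$. Put $p_t=x_t/y_t$ and $q_t=y_t^*/x_t^*$.

A product of at most $K$ consecutive matrices has bounded entries and diagonal entries of order 1. A product of exactly $K$ has all entries of order 1. Hence $q_t\le C$ for all $t$, and $p_t,q_t\asymp1$ for $K\le t\le T-K$. For $K<t\le T-K$, which is the range of the unmarked sums below,
$$p_t-p_{t-1}=\xi(e_t-p_t^2)+O(\varepsilon),\qquad q_{t-1}-q_t=\xi(e_t-q_t^2)+O(\varepsilon). \tag{10}$$

**The value of $\Psi$.** In the same range,
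$$\log\frac{y_t}{y_{t-1}}=\xi p_t+O(\varepsilon),\qquad\log\frac{x_{t-1}^*}{x_t^*}=\xi q_t+O(\varepsilon).$$
The left sides each telescope to $\log x_T+O(1)$. Averaging them gives
$$\Psi=\xi\sum\frac{p_t+q_t}2+O(T\varepsilon+1).$$

**The derivative of $\Psi$.** Conjugating all the $M_t$ by one diagonal matrix does not change $x_T$. We may therefore differentiate with the upper right entry held fixed and the lower left entry proportional to $\xi^2$. This gives
$$\xi\Psi'=\frac2{x_T}\sum_{t=1}^T\big(\xi y_t^*+(b_t+e_t)\xi^2x_t^*\big)x_{t-1}=\xi\sum\frac{2p_tq_t}{p_t+q_t}+O(T\varepsilon+1).$$
Each of the $2K$ boundary terms is $O(\xi)$, because $q_t\le C$ and $x_t^*x_{t-1}\le x_T$. Subtracting,
$$S=\xi\sum\frac{(p_t-q_t)^2}{2(p_t+q_t)}+O(T\varepsilon+1). \tag{11}$$

**Comparison with $V_K$.** Let $d_t=p_t-q_t$ and $n_t=p_t+q_t$. Adding and subtracting the equations in (10) gives
$$e_t=\frac{n_t^2+d_t^2}4+\frac K2(d_t-d_{t-1})+O(K\varepsilon),\qquad n_t-n_{t-1}=O\Big(\frac{|d_t|}K+\varepsilon\Big).$$
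Average the first identity over two consecutive windows, and use the second to compare the values of $n_t^2$. For $K\le t\le T-3K$, we obtain
$$|\bar e_{t+K}-\bar e_t|\le C\Big(\frac1K\sum_{j=t+1}^{t+2K}|d_j|+|d_t|+|d_{t+K}|+|d_{t+2K}|+K\varepsilon\Big).$$
The other $2K$ terms of $TV_K$ are bounded. Squaring and summing gives
$$TV_K\le C\Big(\sum d_t^2+TK^2\varepsilon^2+K\Big).$$
Together with (11) and $K\varepsilon\le1$, this proves the lemma. ∎

### D.2 Transfer to Positive Curvature

For $\xi=1/K$, let
$$k(\omega)=\frac4\pi\,\frac{\xi^3}{(\omega^2+\xi^2)^2}.$$
This is a probability density on $(0,\infty)$.

**Lemma D.2.** $\int_0^\infty k(\omega)\log|X(\omega^2)|\,d\omega\ge S-CT\varepsilon$.

*Proof.* Factor $X(\omega^2)=\prod_w(1-\omega^2/w^2)$, with $\operatorname{Im}w\ge0$. Poisson's formula for the upper half-plane gives, for $\xi>0$,
$$\frac2\pi\int_0^\infty\frac{\xi\log|1-\omega^2/w^2|}{\omega^2+\xi^2}\,d\omega=\log|1+\xi^2/w^2|+G_w(\xi),$$
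where
$$G_w=\log\frac{|i\xi-\bar w|}{|i\xi-w|}=\operatorname{artanh}g,\qquad g=\frac{2\xi\operatorname{Im}w}{|w|^2+\xi^2}.$$
Sum over $w$ and apply $1-\xi\partial_\xi$ at $\xi=1/K$. The integral in the lemma equals $S+\sum_w(G_w-\xi G_w')$. With $\vartheta=(|w|^2-\xi^2)/(|w|^2+\xi^2)$,
$$G_w-\xi G_w'\ge g\Big(1-\frac\vartheta{1-g^2}\Big). \tag{12}$$
If $\operatorname{Re}w^2\ge0$, then $g^2\le(1-\vartheta^2)/2\le1-\vartheta$, so (12) is nonnegative.

We claim that the other zeros satisfy $|w|>1/(4b)$. To see this, run (8) at a complex $\xi\ne0$ with $|\arg\xi|<\pi/4$ and $b|\xi|\le1/4$. Then
$$\operatorname{Re}(\bar x_ty_t)\ge\beta_t\operatorname{Re}(\bar x_{t-1}y_{t-1})+(\operatorname{Re}\xi)\big(|x_{t-1}|^2+e_t|y_t|^2\big)-b_t|\xi|^2|x_{t-1}||y_t| .$$
We have $b_t|\xi|^2\le\frac34|\xi|<2\sqrt{e_t}\operatorname{Re}\xi$. The last two terms therefore have a positive sum whenever $x_{t-1}\ne0$. By induction, $\operatorname{Re}(\bar x_ty_t)>0$ for all $t\ge1$. Hence $X(-\xi^2)\ne0$, which proves the claim.

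Return to $\xi=1/K$. The remaining zeros have $|w|>1/(4b)\ge4\xi$, so (12) is at least $-2g^3\ge-16\xi^3/|w|^3$. By Jensen's formula and (9), at most $CT(R+bR^2)$ zeros satisfy $|w|\le R$. Summing over dyadic values $R\ge1/(4b)$ bounds the total negative contribution by $CTb^2\xi^3\le CT\varepsilon$. ∎

### D.3 Proof of Statement 4.4

Assume that $r\ge B/\mathcal I$, with $B$ a large absolute constant. As in Appendix B.3, both $\sigma^2\kappa/K$ and $\sigma\sqrt{K\kappa}$ are at least $B/r\ge B\sqrt\kappa/8$. Lemma B.1 then gives
$$\sigma^2K\ge\frac{B^2}{64},\qquad\frac K\kappa\le\frac{64\sigma^2}{B^2K},\qquad\frac r2\le\delta\le\frac{16\sigma^2}{BK},\qquad b\le\frac2\eta\le\frac{16\sigma^2K}{B^2}.$$
Thus $\varepsilon\le C\sigma^2/(BK)$. If $T<4K$, then $rT\le C$, and the claim follows from $L\ge1$. Otherwise Lemmas D.1 and D.2 apply.

Eigenvalues in $[1/\kappa,1]$ correspond to $\omega\in[\sqrt{\eta/\kappa},\sqrt\eta]$. We use (9) to bound the rest of the integral in Lemma D.2 from above.

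- Below this interval, $k\le CK$ and $b\omega\le C$. The contribution is at most $CTK/\kappa$.
- Above it, $k\le C/(K^3\omega^4)$. The contribution is at most $CTK^{-3}(1/\eta+b/\sqrt\eta)$. This is at most $CT\varepsilon$, since $1/\eta\le K$.

Let $m_*=\max_{\lambda\in[1/\kappa,1]}|x_T(\lambda)|$. Since $k$ is a probability density, the two lemmas give
$$\log\max\{1,m_*\}\ge\frac{cTV_K}K-\frac{CT\sigma^2}{BK}-C .$$
Take expectations, and use $\mathbb EV_K\ge\sigma^2$ and $r\le32\sigma^2/(BK)$. For large $B$, the result is at least $rT-C$.

Finally, Markov's inequality for polynomials states that a polynomial $P$ of degree at most $T$ on an interval $I$ satisfies
$$\max_I|P'|\le\frac{2T^2}{|I|}\max_I|P| .$$
One of the $2T^2+1$ equally spaced eigenvalues therefore has $|x_T(\lambda)|\ge m_*/2$. Hence $L\ge\max\{1,m_*^2/4\}$, and $\mathbb E\log L\ge2rT-C$. ∎
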